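# A Fourth-Root Law for Security Sets of Bicriteria Matrix Games and Semidefinite Lifts of Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that N scalarizations are needed to obtain all the Pareto-optimal security strategies of a player in a zero-sum matrix game with two criteria. It is proved that, for every ε > 0, exactly the same vectors can be guaranteed in a game with biquadratic payoffs in which the players choose unit vectors of dimension at most $C_\varepsilon N^{1/4+\varepsilon}$. For games with arbitrary real payoffs, the exponent 1/4 cannot be lowered. The result is obtained by proving that every convex N-gon has a semidefinite lift of order at most $C_\varepsilon N^{1/4+\varepsilon}$. This matches the exponent in the lower bound of Gouveia, Robinson, and Thomas, and so the worst-case positive semidefinite rank of an N-gon is $N^{1/4+o(1)}$.

**Key Words.** Multicriteria games, Pareto-optimal security strategies, scalarization, extended formulations, positive semidefinite rank, convex polygons.

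## 1. Introduction

Zero-sum games with vector payoffs go back to Blackwell (Ref. 1) and Shapley (Ref. 2). Ghose and Prasad (Ref. 3) proposed to judge a strategy by what it guarantees in each criterion, which leads to Pareto-optimal security strategies (POSS). Ghose (Ref. 4) showed that the set of vectors which a player can guarantee is a projection of a polyhedron. He concluded that finitely many strictly positive scalarizations yield all the POSS, and he drew attention to the computational burden of finding them.

This raises a converse question. If a game needs N scalarizations, how small can another game be and still offer exactly the same guarantees? With two criteria, a count of parameters shows that a matrix game may need about $\sqrt N$ rows or columns. Matrix games belong to a larger class, in which the players choose unit vectors and the payoffs are quadratic in each choice. For this class, the same count only rules out dimensions below $N^{1/4}$.

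Behind this question lies a problem on polygons. Fiorini, Rothvoß, and Tiwary (Ref. 5) showed that a linear lift of a generic N-gon needs at least $\sqrt{2N}$ inequalities. Gouveia, Robinson, and Thomas (Ref. 6) showed that a semidefinite lift needs order at least $(2N)^{1/4}$, and that order $4\lceil N/6\rceil$ always suffices. The better upper bounds known to me all come from linear lifts: $O(N^{2/3})$ for all N-gons, by Shitov (Ref. 7), and $O(\sqrt N)$ for N-gons inscribed in a circle, by Kwan, Sauermann, and Zhao (Ref. 8). By Ref. 5, linear lifts cannot go below the square root.

In this paper, we prove that the correct exponent for semidefinite lifts of polygons is 1/4, and we deduce the same exponent for bicriteria games. No assumption is made on the shape of the polygon or on its coordinates.

Several ideas are borrowed. Extracting well-placed arcs and letting them share one set of factors comes from Refs. 7 and 8. Matrices with a Hamming-distance term were used by Hrubeš (Ref. 9) to relate nonnegative rank to computation. The ball-growing step in Section 4 is in the spirit of metric Ramsey theory (Ref. 10), and the lower bound is the argument of Refs. 5 and 6. The new ingredients are a factorization which stores a table of N numbers in matrices of order about $N^{1/4}$, and a separation theorem which makes it applicable to every polygon.

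The paper is organized as follows. Section 2 gives the definitions. Section 3 states the results and reduces the statement on games to the one on polygons. Section 4 proves the separation theorem, and Section 5 constructs the factorization. Section 6 gives an example, and Section 7 contains concluding remarks.

## 2. Definitions and Remarks

A bicriteria matrix game consists of two real $p\times q$ matrices $A(1),A(2)$. Player P1 minimizes, and P2 maximizes. The security levels of a mixed strategy $\gamma^1$ of P1 are

$$\bar J_k(\gamma^1)=\max_{\gamma^2}\ \gamma^{1\prime}A(k)\gamma^2,\qquad k=1,2.$$

The *security set* is $S^E=\{\bar J(\gamma^1)\}+R^2_+$, where $\gamma^1$ ranges over all mixed strategies. A POSS is a strategy whose security level vector is Pareto-minimal in $S^E$.

By Ref. 4, $S^E$ is a convex polyhedron. Let N be the number of its bounded edges, and assume that $N\ge1$. The relative interior of such an edge minimizes only one normalized weighted sum of the criteria. Hence N is the least number of scalarizations which yield all the POSS.

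**Definition 2.1.** In a *quadratic game*, the players choose unit vectors $\xi\in R^{m_1}$ and $\eta\in R^{m_2}$, and each of the two payoffs is a form which is quadratic in ξ and quadratic in η. The *order* of the game is $\max(m_1,m_2)$.

Mixed strategies act through their second-moment matrices X and Y, which range over the positive semidefinite matrices of trace one. The payoffs are $\langle\mathcal A_k(X),Y\rangle$, where $\mathcal A_1,\mathcal A_2$ are arbitrary linear maps between spaces of symmetric matrices. The security levels are $\bar J_k(X)=\lambda_{\max}(\mathcal A_k(X))$, and $S^E$ is defined as before. A matrix game corresponds to the payoffs $\sum a_{ij}(k)\xi_i^2\eta_j^2$.

**Definition 2.2.** The *positive semidefinite rank* $\operatorname{psd}(S)$ of a matrix S is the least r such that $S(x,y)=\langle A_x,B_y\rangle$ for real positive semidefinite $r\times r$ matrices $A_x,B_y$.

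We identify a side of a convex polygon with an affine function y which vanishes on it and is positive inside the polygon. The *slack matrix* is $S(x,y)=y(x)$, where x runs over the vertices. Its positive semidefinite rank is the least order of a *semidefinite lift*, that is, the least r such that the polygon is a linear image of an affine section of the cone of positive semidefinite $r\times r$ matrices (Ref. 11).

**Remark 2.1.** The following facts will be used without comment.

- The function psd is subadditive and invariant under transposition.
- It does not increase when rows or columns are repeated, deleted, or multiplied by nonnegative numbers.
- A nonnegative matrix with at most r distinct rows, or at most r distinct columns, has $\operatorname{psd}\le r$.

## 3. Compression through Semidefinite Factorization

Our aim is to prove the following two theorems.

**Theorem 3.1.** (i) For every ε > 0, there is a constant $C_\varepsilon$ such that every bicriteria matrix game which needs N scalarizations has the same security set as a quadratic game of order at most $C_\varepsilon N^{1/4+\varepsilon}$.

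(ii) For every N, there is a bicriteria matrix game with real payoffs which needs N scalarizations, and for which every quadratic game with the same security set has order greater than $N^{1/4}$.

**Theorem 3.2.** For every ε > 0, there is a constant $C_\varepsilon$ such that the slack matrix S of every convex N-gon satisfies

$$\operatorname{psd}(S)\le C_\varepsilon N^{1/4+\varepsilon}.$$

**Proof of Theorem 3.1, Assuming Theorem 3.2.** (i) Let $z^0,\dots,z^N$ be the vertices of $S^E$. Write its N + 2 edge inequalities as $\alpha^j\cdot z\ge v_j$, with $\alpha^j$ nonnegative and of sum one, $\alpha^1=(1,0)$, and $\alpha^2=(0,1)$. Truncating $S^E$ by a distant line gives an (N + 3)-gon. Hence

$$\alpha^j\cdot z^i-v_j=\langle X_i,B_j\rangle,$$

with positive semidefinite matrices of order $O(N^{1/4+\varepsilon})$. After rescaling and adding one diagonal entry, which is zero in each $B_j$, we may assume that every $X_i$ has trace one.

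Put $\varphi_k(X)=v_k\operatorname{tr}X+\langle X,B_k\rangle$ for k = 1, 2, so that $\varphi(X_i)=z^i$. Let Π be the orthogonal projection onto the orthogonal complement of the span of the $X_i$. The linear functionals

$$\alpha^j\cdot\varphi(X)-v_j\operatorname{tr}X-\langle X,B_j\rangle$$

vanish at every $X_i$. So, for some c, they are all bounded in absolute value by $c\|\Pi X\|$, where the norm is the spectral norm. Define

$$\mathcal A_k(X)=\varphi_k(X)I+c\operatorname{diag}(\Pi X,-\Pi X).$$

Then $\bar J_k(X)=\varphi_k(X)+c\|\Pi X\|$. Thus $\bar J(X_i)=z^i$, and $\alpha^j\cdot\bar J(X)\ge v_j$ for every mixed strategy X. The new security set is convex, so it equals $S^E$.

(ii) Take q = 1, and let the N + 1 payoff vectors be the vertices of a strictly decreasing convex polygonal line with algebraically independent coordinates. A quadratic game of order m has at most $2m^4$ coefficients. The set of extreme points of its security set is defined by a first-order formula in these coefficients. If this set is finite, the Tarski–Seidenberg theorem shows that its coordinates are algebraic over the field which the coefficients generate. Hence $2(N+1)\le2m^4$. □

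**Remark 3.1.** Theorem 3.2 extends to every nonnegative matrix of rank three with N columns. Indeed, the nonnegative vectors in its row space form a cone over a polygon with at most N sides, and the matrix is obtained from the slack matrix by nonnegative combinations of rows and columns.

It remains to prove Theorem 3.2.

## 4. Separated Arcs of a Convex Curve

Let F be a convex function on the real line which is piecewise linear on [−1, 1] and equals $(1+u^2)/2$ for $|u|\ge1$. The pairs (u, σ), with σ a subgradient of F at u, are parametrized by $t=u+\sigma$. The functions u(t) and σ(t) are continuous and nondecreasing. Define the point and the tangent at t by

$$x_t=(u(t),F(u(t))),\qquad \ell_t(u,v)=v-F(u(t))-\sigma(t)(u-u(t)).$$

All intervals below are closed intervals of the parameter t. For $I=[s,t]$, put

$$\nu(I)=u(t)-u(s),\qquad \mu(I)=\sigma(t)-\sigma(s),\qquad h(I)=\nu(I)\mu(I),$$

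$$P(I)=\ell_t(x_s),\qquad Q(I)=\ell_s(x_t).$$

These quantities are nonnegative. If J begins where I ends, direct calculation gives

$$P(I\cup J)=P(I)+\nu(I)\mu(J)+P(J),\qquad Q(I\cup J)=Q(I)+\mu(I)\nu(J)+Q(J).\tag{1}$$

The function h is continuous and superadditive. As an endpoint moves outward, h tends to infinity, and it increases strictly once it is positive.

The *points of I* are the $x_t$ with $t\in I$. The *lines of I* are the tangents $\ell_t$ with $t\in I$, and the functions $v-\sigma u+\text{const}$ which vanish at two distinct points of I. A line ℓ of $I=[t_0,t_1]$ has slope in $[\sigma(t_0),\sigma(t_1)]$, vanishes at a point of I, and is nonnegative at both ends. Therefore

$$|\ell(x_t)|\le h(I)\quad(t\in I),\tag{2}$$

$$\ell(x_t)\ge P([t,t_0])\quad(t\le t_0),\qquad \ell(x_t)\ge Q([t_1,t])\quad(t\ge t_1).\tag{3}$$

**Definition 4.1.** A *gauge* on I is a pair of positive functions, a on the points of I and b on its lines, such that $|\ell(x)|\le a(x)b(\ell)$. Let $G\ge1$. Intervals $I_1,\dots,I_k$ with gauges $(a_i,b_i)$ are *G-separated* if

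$$\ell(x)\ge G\,a_i(x)b_j(\ell)$$

whenever $i\ne j$, x is a point of $I_i$, and ℓ is a line of $I_j$.

Separated intervals have no point in common, and separation is inherited by subintervals. We give two ways of obtaining it.

**Theorem 4.1.** Let $\Lambda\ge G^{3/2}$. Suppose that each of the intervals $V_1,\dots,V_k$ has $h(V_j)>0$ and is flanked on each side by two consecutive intervals, its *guards*, with $h=\Lambda h(V_j)$. Suppose that the k unions of five intervals have disjoint interiors. Then each $V_j$ can be cut into at most five pieces with the following property. If $I_j$ lies in a piece of $V_j$ and $h(I_j)>0$ for each j, then the $I_j$ are G-separated with the constant gauges

$$a_j=(\nu(I_j)^2\mu(I_j))^{1/3},\qquad b_j=(\nu(I_j)\mu(I_j)^2)^{1/3}.$$

**Proof.** These are gauges by (2). Fix $V=V_j$. For $I\subseteq V$, let $E^+$ be the interval from I to the far end of the right guards, and define $E^-$ similarly on the left. We arrange that

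$$\nu(E^+)P(E^+)\ge\Lambda a^3,\qquad \mu(E^+)Q(E^+)\ge\Lambda b^3,$$

$$\nu(E^-)Q(E^-)\ge\Lambda a^3,\qquad \mu(E^-)P(E^-)\ge\Lambda b^3.\tag{4}$$

One cut will suffice for each inequality. We treat the first; the others follow by exchanging ν and μ, or left and right.

Let $(\nu_1,\mu_1)$ and $(\nu_2,\mu_2)$ belong to the nearer and the farther right guard. Define τ > 0 by $\tau^2\mu_1=\Lambda\nu(V)^2\mu(V)$. Cut off a right part V″ of V with $\nu(V'')=\tau$, or take V″ = V if $\nu(V)\le\tau$. If I lies to the left of V″, then (1) gives

$$\nu(E^+)P(E^+)\ge\tau^2\mu_1\ge\Lambda a^3.$$

If $I\subseteq V''$, then

$$\Lambda a^3\le\Lambda\tau^2\mu(V)=\Lambda^2h(V)^2/\mu_1=\nu_2\cdot\nu_1\mu_2\le\nu(E^+)P(E^+).$$

Now let $I_i$ precede $I_j$, and let D be the gap between them. By (1) and (4),

$$P(D)\ge P(E_i^+)+\nu(E_i^+)\mu(E_j^-)+P(E_j^-)\ge\Lambda^{2/3}a_ib_j,$$

since a sum of three nonnegative terms is at least their geometric mean. Similarly, $Q(D)\ge\Lambda^{2/3}b_ia_j$. The assertion follows from (3). □

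The second construction applies when h grows quickly along the curve. The *hull* of several intervals is the least interval containing them.

**Theorem 4.2.** For every G, there is an integer d with the following property. Let $E_1,\dots,E_d$ be nonoverlapping intervals, listed from left to right. Let $r_1,\dots,r_{d+1}$ be positive numbers such that, for $1\le i\le d$,

$$h(E_i)\ge r_i,\qquad h(\operatorname{hull}(E_1,\dots,E_i))\le r_{i+1},\qquad r_{i+1}\ge2r_i.\tag{5}$$

Then one of these intervals, J, has a gauge with $a,b\le\sqrt{r_{d+1}}$ which makes it G-separated from every interval that lies to the left of $E_1$ and has a gauge bounded by $\sqrt{r_1}$.

**Proof.** Rescaling the coordinate v, we may assume that $r_1=1$. The two numbers $\nu(E_i)\mu(E_{i+1})$ and $\mu(E_i)\nu(E_{i+1})$ are at most $r_{i+2}$, and their product is at least $r_ir_{i+1}$. Thus, on any interval containing $E_i$ and $E_{i+1}$,

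$$P,\ Q\ge r_ir_{i+1}/r_{i+2}.\tag{6}$$

Suppose first that $r_i\ge G^4$ and $r_{i+3}\le r_i^{7/6}$ for some $i\le d-2$. Take $J=E_{i+2}$ and $a=b=\sqrt{r_{i+3}}$. The bound in (6) is at least $r_i^{5/6}\ge Gr_i^{7/12}\ge Ga$, so (2) and (3) give the assertion.

Otherwise, $\log r_i$ grows geometrically after a number of steps depending only on G. Conditions (5) pass to subsequences. If d is large, we may therefore keep $E_1$ and seven other intervals, and assume that

$$r_2\ge2G,\qquad r_{i+1}\ge r_i^{20}\quad(2\le i\le7).$$

Let $U=\operatorname{hull}(E_1,E_2)$, with right endpoint z. Rescale u so that $\nu(U)=\mu(U)\ge1$. Translate and shear so that $x_z$ is the origin and $\ell_z=v$. These changes preserve h, P, Q and all the values ℓ(x). A line of an interval to the right of z now has the form $\ell=v-\sigma u+\kappa$, with $\sigma,\kappa\ge0$. For such a line and a point $x=(u,F(u))$ with $u\ge0$, put

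$$A(x)=1+u+F(u),\qquad B(\ell)=1+\sigma+\kappa.$$

Put also $H=\sqrt{r_4}$ and $\theta^2=2H^{-1/2}$. We claim that $(\theta A,\theta B)$ is a gauge on $E_5$ or on $E_6$.

Let J be either interval, and let $(u_0,\sigma_0)$ belong to its left endpoint. For its points and lines, convexity gives

$$-\ell(x)\le(\sigma-\sigma_0)(u-u_0),\qquad F(u)\ge\sigma_0(u-u_0),\qquad \kappa\ge(\sigma-\sigma_0)u_0.$$

Since $h(E_4)\ge H^2$, we have $\max(u_0,\sigma_0)\ge H$. Hence $-\ell(x)\le AB/H$. In the other direction,

$$\ell(x)\le\min\{F(u)+\sigma\nu(J),\ \ \kappa+\mu(J)u,\ \ F(u)+\kappa\}.\tag{7}$$

The first bound holds because ℓ vanishes at a point of J. The second holds because $F(u)\le(\sigma+\mu(J))u$. There are now two cases.

(a) The slope at the left endpoint of $E_5$ is at least H. Then $B\ge H$ on both intervals. If $\nu(E_5)\le H^{-1/2}$, take $J=E_5$ and use the first bound in (7). Otherwise, $F\ge H^{1/2}$ on $E_6$; take $J=E_6$ and use the third bound.

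(b) The abscissa at the left endpoint of $E_5$ is at least H. Then $A\ge H$ on both intervals. If $\mu(E_5)\le H^{-1/2}$, take $J=E_5$ and use the second bound. Otherwise, (1) and (3) give $\kappa\ge H^{1/2}$ on $E_6$; take $J=E_6$ and use the third bound.

In each case, $\ell(x)\le2H^{-1/2}AB$, which proves the claim.

By (6), $P(U),Q(U)\ge1/r_3$. Let x′ and ℓ′ be a point and a line of an interval to the left of $E_1$. For points x and lines ℓ of J, we get

$$\ell(x')\ge P(U)+\sigma+\kappa\ge B(\ell)/r_3,\qquad \ell'(x)\ge Q(U)+u+F(u)\ge A(x)/r_3.$$

Since $\theta\le1/(Gr_3)$, this is the required separation. Finally, the hull of $E_1,\dots,E_6$ has $\nu,\mu\ge1$ and $\nu\mu\le r_7$. So $A,B\le3r_7\le\sqrt{r_8}$ on J. □

A set of *marks* is a finite subset of [−2, 2] on which both u and σ are injective. The next theorem shows that one of the two constructions always retains most of the marks, on the logarithmic scale.

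**Theorem 4.3.** Let $G\ge1$ and $0<\delta<1/2$, and let M be sufficiently large in terms of G and δ. Given $n\ge M^2$ marks, there are k intervals which are G-separated, such that:

(i) $M^{\delta/8}\le k\le M$;

(ii) each interval contains at least $n/k^{1+\delta}$ marks;

(iii) all the gauges satisfy $a,b\le1/(2\sqrt k)$.

**Proof.** Put

$$\Lambda=\lceil G^{3/2}\rceil,\quad K=4\Lambda+3,\quad e=\lceil16/\delta^2\rceil,\quad R=K^e,\quad s=\lceil n/M\rceil.$$

Constants C depend only on G and δ, and #W is the number of marks in W. If $h(W)>0$, let W[r] be obtained from W by appending on each side r consecutive intervals with the same value of h as W.

Choose intervals $W_1,W_2,\dots$ greedily. While at least s marks survive, let $W_j$ minimize h among the intervals containing s surviving marks. Call these its *own* marks, put $\rho_j=h(W_j)$, and delete all marks in $W_j[R]$. The symbol # continues to count all the original marks.

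We have $0<\rho_1\le\rho_2\le\dots\le4$. The interval $W_j[R]$ is a union of 4R + 2 intervals with $h\le\rho_j/2$. By minimality, each of them contains fewer than s surviving marks. So the number of the $W_j$ lies between M/C and M.

*Case 1: no parameter lies in $M^{1-\delta/4}$ or more of the $W_j[R]$.* By averaging, at least half of the indices satisfy $\#W_j[R]\le CnM^{-\delta/4}$. For each of them, there is an $i\in\{0,\dots,e-1\}$ such that

$$\#W_j[K^{i+1}]\le M^{1/e}\,\#W_j[K^i].$$

Keep at least $M/(C\log M)$ of these indices which have the same i and satisfy $T\le\#W_j[K^i]<2T$ for a common $T\ge s$. Then $T\le CnM^{-\delta/4}$.

Repeatedly select the largest remaining index j, and remove every index j′ for which $W_{j'}$ meets $W_j[K^{i+1}-1]$. Such a $W_{j'}$ lies in $W_j[K^{i+1}]$, because $\rho_{j'}\le\rho_j$. The sets of own marks are disjoint, so each selection removes at most $2TM^{1/e}/s$ indices. The number of selected indices therefore satisfies

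$$k_0\ge\frac{n}{CTM^{1/e}\log M}.\tag{8}$$

For selected indices j > j′, the gap between $W_j[K^i]$ and $W_{j'}[K^i]$ contains at least $K^{i+1}-1-2K^i\ge4\Lambda$ consecutive intervals with $h=\rho_j$. By superadditivity, it contains four consecutive intervals with $h\ge\Lambda\rho_j$.

Let $V_j$ be the one with the most marks among the $2K^i+1$ intervals forming $W_j[K^i]$. The preceding paragraph shows that Theorem 4.1 applies to the $V_j$. Let $I_j$ be the hull of the marks in the piece of $V_j$ with the most marks. It contains at least T/C marks.

The length of $I_j$ is $\nu(I_j)+\mu(I_j)$, and these lengths add up to at most 4. Keep the $k\ge k_0/2$ intervals of length at most $8/k_0$. Their gauges are at most $8/k_0$. For large M, (8) gives

$$k\ge M^{\delta/4-2/e}\ge M^{\delta/8},\qquad k\,\#I_j\ge nM^{-2/e}\ge nk^{-\delta}.$$

This proves (i)–(iii).

*Case 2: some $t_*$ lies in at least $M^{1-\delta/4}$ of the $W_j[R]$.* By reflection, we may assume that half of these $W_j$ have at least s/2 own marks in $[t_*,\infty)$. Keep only these indices, and renumber them in order.

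Let $c_j$ be the right endpoint of $W_j[R]$. The own marks just mentioned lie beyond $c_{j-1}$, because they survived the earlier deletions. For $j\ge2$, put $D_j=[c_{j-1},c_j]$. Then

$$\#D_j\ge s/2,\qquad h(D_j)\ge\rho_j,\qquad D_2\cup\dots\cup D_j\subseteq W_j[R].$$

Call a triple i < j < l *good* if $h(\operatorname{hull}(D_i,D_j))\le\rho_l$. Any 4R + 3 indices contain a good triple. Indeed, let l be the largest of them. At most 2R of the other intervals have a division point of $W_l[R]$ in their interior, so two of the rest lie in the same one of its 2R + 1 parts.

By Ramsey's theorem, a long enough block of consecutive indices contains a sequence $j_0<j_1<\dots<j_{2d+1}$ all of whose triples are good. Here d comes from Theorem 4.2, and the length of the block depends only on G and δ. Superadditivity gives $\rho_{j_{i+1}}\ge2\rho_{j_{i-1}}$. Thus the intervals $E_i=D_{j_{2i-1}}$ and the numbers $r_i=\rho_{j_{2i-1}}$ satisfy (5).

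Divide the indices into such blocks, and apply Theorem 4.2 in each. The number $r_{d+1}$ of a block is at most the number $r_1$ of every later block. Hence the resulting intervals are G-separated.

The number $r_{d+1}$ at least doubles from one block to the next, and never exceeds 4. After discarding the last $\lceil\log_2(16M)\rceil$ blocks, all gauges are at most $1/(2\sqrt M)$. There remain $k\ge M^{1-\delta/3}$ intervals, each with at least $n/(2M)\ge n/k^{1+\delta}$ marks. □

## 5. Factorization of the Slack Matrix

We begin with the step which produces the fourth root. Consider words with i letters, where the jth letter takes $k_j$ values. For two words π and τ, let $d_j(\pi,\tau)$ be 1 if their jth letters differ, and 0 otherwise. Put

$$\omega_{ji}=k_{j+1}\cdots k_i,\qquad \Delta_i(\pi,\tau)=\sum_{j=1}^i\omega_{ji}\,d_j(\pi,\tau),\tag{9}$$

where an empty product is 1.

**Theorem 5.1.** Suppose that every $k_j\le M$ and that $k_1\cdots k_i\le N$. For every function g from words to [−1, 1], the matrix

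$$g(\tau)-g(\pi)+3\Delta_i(\pi,\tau)$$

has positive semidefinite rank at most $CM^2N^{1/4}$, where C is absolute.

**Proof.** Divide the positions into consecutive groups $U_1,U_2,U_3,U_4$, working from the end. Let $m_l$ be the number of subwords on $U_l$. Take $U_4$, and then $U_3$, as short as possible subject to $m_l\ge MN^{1/4}$. Take $U_2$ as short as possible subject to $m_2\ge N^{1/4}$, and let $U_1$ be the rest. If the positions run out, the current group takes what remains, and the others are empty.

Then every $m_l\le M^2N^{1/4}$. Every position $j\in U_1\cup U_2$ satisfies

$$\omega_{ji}\ge m_3m_4\ge\max(m_1m_4,\ m_2m_3).\tag{10}$$

Write $\pi^l,\tau^l$ for the subwords. Then

$$g(\tau)-g(\pi)=[g(\tau)-g(\pi^1,\tau^2,\tau^3,\pi^4)]+[g(\pi^1,\tau^2,\tau^3,\pi^4)-g(\pi)].$$

The first bracket is $H(s',t')-H(s,t)$, where $(s,t)=(\pi^1,\pi^4)$, $(s',t')=(\tau^1,\tau^4)$, and the $m_1\times m_4$ matrix $H=g(\cdot,\tau^2,\tau^3,\cdot)$ depends only on τ. With $e_s$ denoting a coordinate vector, put $\xi=e_s-e_{s'}$, $\eta=e_t-e_{t'}$, and $\omega=m_1m_4$. We have the identity

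$$\begin{aligned}
&H(s',t')-H(s,t)+(\omega+2)1_{s\ne s'}+3\cdot1_{t\ne t'}\\
&\quad=[H(s',t')-H(s,t')+2\cdot1_{s\ne s'}]+[H(s',t')-H(s',t)+2\cdot1_{t\ne t'}]\\
&\qquad+\left[\tfrac12\omega|\xi|^2+\tfrac12|\eta|^2-\langle\xi,H\eta\rangle\right].
\end{aligned}$$

The first two terms on the right are nonnegative and have at most $m_1$ and $m_4$ distinct rows. The third is a positive semidefinite quadratic form in (ξ, η), because $\|H\|^2\le\omega$. It is therefore a positive semidefinite quadratic form in $(e_s,e_t,1)$, with coefficients depending only on τ. So its positive semidefinite rank is at most $m_1+m_4+1$.

The second bracket is treated in the same way, with rows and columns exchanged, the groups $U_2,U_3$ in place of $U_1,U_4$, and $H=-g(\pi^1,\cdot,\cdot,\pi^4)$.

By (10), the indicator term added for each group $U_l$ is at most $3\sum_{j\in U_l}\omega_{ji}d_j$. The difference is a nonnegative matrix with at most $m_l$ distinct rows. Adding these differences completes the proof. □

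We next arrange many sides of the polygon in a tree, in such a way that their slack can pay for the term $\Delta_i$. Fix a convex N-gon, and choose a point in the relative interior of each side. An *arc* is a part of the boundary running counterclockwise between two distinct chosen points.

**Definition 5.1.** A *frame* of an arc is a triple $(f_1,f_2,f_3)$ of nonzero affine functions. Here $f_1$ and $f_2$ are positive multiples of its first and last sides, while $f_3$ vanishes at its endpoints and is nonpositive on the arc.

These three functions are linearly independent. Hence $w=(f_1+f_2)/2-f_3$ is positive on the part of the polygon where $f_3\le0$, and $|f_\beta|\le2w$ there. Introduce projective coordinates (u, v) by

$$f_1=w(v+u),\qquad f_2=w(v-u),\qquad f_3=w(v-1).$$

The arc becomes the graph of a convex function on [−1, 1] which equals |u| near both ends. So Section 4 applies, and the chosen points on the arc can serve as marks.

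A line ℓ of a subinterval of [−2, 2] is nonnegative at (±1, 1) and nonpositive at (0, 0). Its coefficient of v is one. Consequently,

$$w\ell\ \text{ is a convex combination of }f_1,f_2,f_3.\tag{11}$$

**Theorem 5.2.** Let $0<\delta<1/2$, let N be sufficiently large in terms of δ, and put $M=\lceil N^\delta\rceil$. Every set Y of at least $M^2$ sides of a convex N-gon has a subset Y′ with $|Y'|\ge N^{-2\delta}|Y|$, whose columns in the slack matrix form a matrix with

$$\operatorname{psd}\le C_\delta M^4N^{1/4}.$$

**Proof.** Put $L_0=\lceil9/\delta^2\rceil$, $G'=24L_0$, and $G=2G'+1$.

*Step 1: the tree.* Each node will be an arc with a frame and a set of marks, which includes its endpoints. All nodes of level i will have the same number $n_i$ of marks. The root has the marks of Y and an arbitrary frame.

If $n_i\ge M^2$, apply Theorem 4.3 to every node of level i. Round the number of intervals down to a power of two, and let $k=k_{i+1}$ be the most frequent result. Nodes with another result get no children. In each of the other nodes, keep k intervals, and shrink each to the hull of exactly

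$$n_{i+1}=\lceil n_i/(2k)^{1+\delta}\rceil\ge2$$

marks. These are its children. Nodes are named by words, and πc denotes the cth child of π.

Let $\ell_1,\ell_2,\ell_3$ be the first tangent, the last tangent, and the chord of πc, in the coordinates of π. Let (a, b) be the gauge of πc, and put $b_\beta(\pi,c)=b(\ell_\beta)$. Give the child the frame

$$f^{\pi c}_\beta=\frac{w^\pi\ell_\beta}{b_\beta(\pi,c)},\qquad\text{where}\quad w^\pi\ell_\beta=\sum_{\gamma=1}^3m_{\beta\gamma}(\pi,c)f^\pi_\gamma.\tag{12}$$

By (11), the matrix $(m_{\beta\gamma})$ is nonnegative with row sums one. If πc is not a node, set all $m_{\beta\gamma}(\pi,c)$ and $b_\beta(\pi,c)$ equal to zero.

Stop at the first level L with $n_L<M^2$, and let Y′ consist of the sides marked at that level. Since $n_{i+1}\le n_i/k_{i+1}$, we have $k_1\cdots k_L\le N$. For large N, every $k_i\ge N^{\delta^2/9}\ge G$, so $L\le L_0$. In passing to level i, the fraction of marks retained is at least

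$$\frac{k_i^{-\delta}}{4(1+\log_2M)}\ge k_i^{-2\delta}.$$

Thus $|Y'|\ge N^{-2\delta}|Y|$.

*Step 2: a telescoping sum.* A side $y\in Y'$ belongs to one node $\tau_i$ at each level. By (11),

$$y=\sum_\beta\eta^i_\beta(y)f^{\tau_i}_\beta,\qquad \eta^i_\beta(y)\ge0.$$

Put $s_i(y)=\sum_\beta\eta^i_\beta(y)$. At vertices outside the root arc, the root frame is nonnegative, so these rows form a matrix with $\operatorname{psd}\le3$. From now on, x is a vertex on the root arc.

If x lies on a node of level i, call this node $\pi_i$, and put $f^i_\beta(x)=f^{\pi_i}_\beta(x)$ and $w_i(x)=w^{\pi_i}(x)$. Otherwise, set these numbers equal to zero and continue the word of x arbitrarily. Define

$$H_i(x,y)=\sum_\beta\eta^i_\beta(y)f^i_\beta(x),\qquad Z_i(x,y)=w_i(x)s_i(y).$$

Then $H_0(x,y)=y(x)$. Let $d_j$ and $\Delta_i$ be evaluated on the words of x and y. Put

$$R_i=H_i-H_{i+1}-G'Z_{i+1}d_{i+1}\quad(i<L),\qquad R_L=H_L.$$

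By (9),

$$H_0=\sum_{i=0}^L(R_i+24Z_i\Delta_i)+\sum_{j=1}^Ld_j\Big[G'Z_j-24\sum_{i=j}^L\omega_{ji}Z_i\Big].\tag{13}$$

*Step 3: the first sum in (13).* Fix i < L and write $k=k_{i+1}$. If x lies on a child of $\pi_i$ whose gauge has first component a, then (12) gives

$$|f^{i+1}_\beta(x)|\le a(x)w_i(x),\qquad w_{i+1}(x)\le2a(x)w_i(x).\tag{14}$$

Let c be the (i + 1)th letter of y, and put $\zeta_\beta(y)=\eta^{i+1}_\beta(y)/b_\beta(\tau_i,c)$. By (12),

$$\eta^i_\gamma=\sum_\beta\zeta_\beta\,m_{\beta\gamma}(\tau_i,c),\qquad \sum_\beta\zeta_\beta=s_i.\tag{15}$$

Hence $R_i=\sum_\beta\zeta_\beta(y)\Phi_{\beta c}(x,\tau_i)$, where

$$\Phi_{\beta c}(x,\tau)=\sum_\gamma m_{\beta\gamma}(\tau,c)f^i_\gamma(x)-b_\beta(\tau,c)\big[f^{i+1}_\beta(x)+G'w_{i+1}(x)1_{\pi_{i+1}\ne\pi_ic}\big].$$

We claim that $\Phi_{\beta c}(x,\pi_i)\ge0$. This quantity is zero if x lies on no node of level i, or if $\pi_ic$ is not a node. Otherwise, its first sum is $w_i(x)\ell_\beta(x)$, and there are three possibilities.

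(a) If x lies on $\pi_ic$, the quantity is zero by (12).

(b) If x lies on no child of $\pi_i$, it equals $w_i(x)\ell_\beta(x)$, which is nonnegative by (3).

(c) If x lies on another child, separation and (14) show that it is at least $w_i\,a\,b_\beta\,(G-1-2G')=0$.

This proves the claim. The difference $\Phi_{\beta c}(x,\tau)-\Phi_{\beta c}(x,\pi_i)$ is a sum of four terms

$$\chi(x)\,[g(\tau)-g(\pi_i)],\qquad |g|\le1,\quad |\chi|\le2w_i.$$

For three of them, $g=m_{\beta\gamma}(\cdot,c)$. For the fourth, take $g=2\sqrt k\,b_\beta(\cdot,c)$; Theorem 4.3(iii) and (14) give $|\chi|\le Gw_i/(4k)\le w_i$. After adding $6w_i\Delta_i$, each such term becomes

$$|\chi|\,\big[\pm(g(\tau)-g(\pi_i))+3\Delta_i\big]+(2w_i-|\chi|)\cdot3\Delta_i.$$

Split the rows according to the sign of χ, and apply Theorem 5.1 to g, −g, and 0. It follows that $\Phi_{\beta c}+24w_i\Delta_i$ has $\operatorname{psd}\le CM^2N^{1/4}$. Multiply by $\zeta_\beta(y)$ on the columns with letter c, and by zero on the others, and sum over β and c. By (15),

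$$\operatorname{psd}(R_i+24Z_i\Delta_i)\le CM^3N^{1/4}.$$

For i = L, number the fewer than $M^2$ marked sides of each node by c. Put $m_\gamma(\tau_L,c)=\eta^L_\gamma/s_L$, and extend by zero to words which are not nodes. Then

$$R_L=s_L(y)\sum_\gamma m_\gamma(\tau_L,c)f^L_\gamma(x).$$

When $\tau_L$ is replaced by $\pi_L$, the sum becomes a nonnegative multiple of the slack of a side at x. The same argument therefore gives the bound $CM^4N^{1/4}$.

*Step 4: the second sum in (13).* By (14), (15), and Theorem 4.3(iii),

$$w_{i+1}\le w_i/\sqrt{k_{i+1}},\qquad s_{i+1}\le s_i/\sqrt{k_{i+1}}.$$

For $i\ge j$ and $\omega=\omega_{ji}$, it follows that

$$Z_j-\omega Z_i=(w_j-\sqrt\omega\,w_i)\,s_j+\sqrt\omega\,w_i\,(s_j-\sqrt\omega\,s_i)$$

is a sum of two nonnegative matrices of rank at most one. Since $G'\ge24L$, each square bracket in (13) is a sum of at most 2L + 1 such matrices. The matrix $d_j$ has at most M distinct rows. So the second sum has $\operatorname{psd}\le L(2L+1)M$. □

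**Proof of Theorem 3.2.** We may assume that N is large. Start with all the sides, apply Theorem 5.2, remove Y′, and repeat. After at most $1+N^{2\delta}\ln N$ rounds, fewer than $M^2$ sides remain. Therefore

$$\operatorname{psd}(S)\le M^2+C_\delta(1+N^{2\delta}\ln N)M^4N^{1/4}=O_\delta(N^{1/4+7\delta}).$$

Take $\delta=\min(\varepsilon/7,1/4)$. This proves Theorem 3.2, and with it Theorem 3.1. □

## 6. Example

Let q = 1, and let the rows have the payoffs $(t_i^2,(1-t_i)^2)$, where $0\le t_0<\dots<t_N\le1$. The N scalarization vectors are given by $\alpha_2=(t_j+t_{j+1})/2$, and the slacks of the corresponding edges are

$$(t_i-t_j)(t_i-t_{j+1}).$$

The sides and chords joining vertices of a block of consecutive rows act as functions $(t-s)(t-s')$, with s and s′ in the block. The two kinds of gauges in Section 4 can be seen directly.

If the $t_i$ are equally spaced, take blocks of length λ at mutual distances at least $\sqrt G\lambda$. The constant gauges a = b = λ separate them, as in Theorem 4.1.

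Suppose instead that the rows lie in blocks $[c_i,c_i']$ with $c_i>0$ and $c_{i+1}\ge16G\,c_i'^2/c_i$. The ratios $c_i'/c_i$ may grow so fast that no constant gauges separate the blocks. On the ith block, take

$$a(t)=c_i+t^2/c_i,\qquad b(s,s')=\sqrt{a(s)a(s')}.$$

This is a gauge, because $(t-s)^2\le a(t)a(s)$. Moreover, $a\le2t^2/c_i$ and $b\le2ss'/c_i$. Between different blocks, the slack is at least $t^2/4$ if t belongs to the later block, and at least $ss'/4$ otherwise. So the blocks are G-separated, as in Theorem 4.2.

After a small generic perturbation of the payoffs, the count in Theorem 3.1(ii) shows that every matrix game with the same security set has $pq\ge N+1$. A quadratic game of order $N^{1/4+o(1)}$ still suffices.

## 7. Conclusions

The security set of a bicriteria matrix game with N scalarizations can always be reproduced by a quadratic game of order $N^{1/4+o(1)}$, and this exponent is optimal for real payoffs. The underlying theorem determines the worst-case exponent for semidefinite lifts of polygons.

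The result concerns the dimension of the strategies, not the number of payoff coefficients. The construction starts from the frontier, so it does not speed up the identification of the scalarization vectors. Its constants are also very large. We have not decided whether the factor $N^\varepsilon$ can be removed, and games with three or more criteria are not treated here.
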